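# CRITICAL EXPONENTS FOR INEXACT CHOICES OF POINTS IN A FULLY CORRECTIVE DESIGN ALGORITHM

Claude

*Autonomous unpublished manuscript*

Wu proved that the vertex direction method converges if the $j$th new point attains a fraction $r_j$ of the best directional derivative and $\sum r_j^2=\infty$. We consider the algorithm that keeps all earlier points and reoptimizes their weights exactly. For smooth convex criteria, the exponent 2 can be replaced by any $p>p_m$, where $m$ is the dimension of the set of information matrices and $p_1,p_2,\ldots=1,\frac43,\frac32,\frac53,\frac74,\frac{11}6,\ldots$. For Bayesian $c$-optimality with $k\ge2$ parameters one may take $m=k-1$, and no exponent below $p_{k-1}$ works for all compact regions and all sequences $\{r_j\}$. The same lower bound holds for $D$-optimality.

**1. Introduction.** An algorithm for approximate optimal designs has to find new support points and to adjust the weights. On an infinite region the first task is a global maximization, so it matters how poor a new point may be. Wu (1978, Theorem 2) let the $j$th point attain only a fraction $r_j$ of the best directional derivative, and obtained convergence from $\sum r_j^2=\infty$. His general algorithm also reweights the current points, and he interpreted it as minimization over successive inscribed polygons. His condition, however, takes no credit for the reweighting. We ask by how much complete reweighting lowers the exponent 2.

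Complete reweighting is known as simplicial decomposition or the fully corrective Frank–Wolfe method; see Holloway (1974) and, for designs, Yang, Biedermann and Tang (2013). The results we know for inexact choices on general regions all have the exponent 2. Dereventsov and Temlyakov (2020, Corollary 2.2) obtain it for a class of greedy methods, including a fully corrective one, when the gradient is Lipschitz. In infinite dimensional Hilbert space it cannot be improved for the weak orthogonal greedy algorithm (Temlyakov, 2000). The corresponding bound $O(\varepsilon^{-2})$ on the number of constraints violated by $\varepsilon$ appears in Bădoiu, Har-Peled and Indyk (2002) and Tsochantaridis et al. (2005).

In finite dimension the answer is different. Define

$$b_1=1,\qquad b_2=\tfrac32,\qquad b_{m+2}=2b_m,\qquad p_m=2-1/b_m. \tag{1.1}$$

In Section 2 the algorithm is stated and put in dual form. Section 3 contains the main step, a packing bound for sequences of affine functions. In Section 4 it is used to show that any exponent above $p_m$ suffices for a smooth convex criterion in dimension $m$. In Section 5 nonconvergent sequences are constructed. They show that the critical exponent for Bayesian $c$-optimality, over all compact regions and not necessarily monotone $\{r_j\}$, is exactly $p_{k-1}$.

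Observations have mean $\beta^Tx$, with $x$ in a compact set $\mathcal X\subset R^k$. A design $\xi$ has information matrix $M(\xi)=\int xx^T\xi(dx)$, and $\mathfrak M$ is the set of these matrices. A convex criterion $\Phi$ is to be minimized over $\mathfrak M$, and $\Phi^*$ is its optimal value. Put

$$g(x,\xi)=\langle\nabla\Phi(M(\xi)),\,M(\xi)-xx^T\rangle,\qquad \bar g(\xi)=\max_{x\in\mathcal X}g(x,\xi).$$

In Wu's notation $g=d-d^{\#}$. Convexity gives $\bar g(\xi)\ge\Phi(M(\xi))-\Phi^*$. By the general equivalence theorem (Kiefer, 1974), a design on $\mathcal Y\subset\mathcal X$ at which $\Phi$ is differentiable is optimal on $\mathcal Y$ if and only if $g(\cdot,\xi)\le0$ on $\mathcal Y$.

Two criteria receive special attention: the $D$-criterion $-\log\det M$, and

$$\Psi(M)=e_1^T(M+I)^{-1}e_1 .$$

Every Bayesian $c$-criterion $c^T(M+\Gamma)^{-1}c$, with $c\ne0$ and $\Gamma$ positive definite, becomes a multiple of $\Psi$ after a linear change of coordinates.

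**2. An algorithm with complete reweighting.**

ALGORITHM 1.

Step 0. Set $j=0$ and choose a finite $\mathcal X_0\subset\mathcal X$ carrying a design with finite $\Phi$-value.

Step 1. Let $\xi_j$ be optimal on $\mathcal X_j$, and write $M_j=M(\xi_j)$.

Step 2. If $\bar g(\xi_j)=0$, stop. Otherwise choose any $y_j\in\mathcal X$ with $g_j=g(y_j,\xi_j)>0$, put $\mathcal X_{j+1}=\mathcal X_j\cup\{y_j\}$, increase $j$ by one and go to 1.

The quality of the choice is $r_j=g_j/\bar g(\xi_j)\in(0,1]$. Points of weight zero stay in $\mathcal X_j$. We use the following smoothness condition.

(A) *The set $F=\{M\in\mathfrak M:\Phi(M)\le\Phi(M_0)\}$ is compact, and $\Phi$ is convex with Lipschitz gradient on a convex neighborhood of $F$ in the space of symmetric matrices.*

It holds for $\Psi$ and for the $D$- and $A$-criteria.

REMARK. Without reweighting the exponent 2 cannot be lowered. Take the $D$-criterion, $k\ge2$, a connected region and a nonsingular, nonoptimal initial design. The continuous function $g(\cdot,\xi)$ has $\xi$-mean zero, so it takes every value in $[0,\bar g(\xi)]$. A line search toward a point with value $g$ lowers $\Phi$ by

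$$k\log(1+g/k)-(k-1)\log(1+g/(k-1))\le g^2/4.$$

For small $\gamma>0$ we may therefore choose $g_j=\gamma(j+2)^{-1/2}/\log(j+2)$ for all $j$ and stay away from $\Phi^*$. Yet $\sum r_j^p=\infty$ for every $p<2$.

LEMMA 1. *Assume* (A) *and let $m=\dim\mathfrak M$, or let $\Phi=\Psi$ and $m=k-1$. There are vectors $\theta_j,\nu_j\in R^m$ and numbers $\rho_j$ such that for $i<j$*

$$|\theta_i-\theta_j|^2\le C(\rho_j-\rho_i), \tag{2.1}$$

$$g_i\le\langle\nu_i,\theta_i-\theta_j\rangle+\rho_j-\rho_i. \tag{2.2}$$

*They are bounded, and neither the bound nor $C$ depends on the choices in Step 2.*

PROOF. In the first case let $\theta_j$ be the orthogonal projection of $\nabla\Phi(M_j)$ onto the linear space parallel to $\mathfrak M$. Put $\nu_j=M_j-y_jy_j^T$ and $\rho_j=-\Phi(M_j)$. For $i<j$, optimality on $\mathcal X_j$ gives

$$\langle\theta_j,M_i-M_j\rangle\ge0,\qquad\langle\theta_j,y_iy_i^T-M_j\rangle\ge0 .$$

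Hence $\langle\theta_j,\nu_i\rangle\le\langle\theta_j,M_i-M_j\rangle\le\rho_j-\rho_i$. Since $g_i=\langle\theta_i,\nu_i\rangle$, (2.2) follows.

Let $L$ be a Lipschitz constant so large that $M'=M_i-(\theta_i-\theta_j)/L$ always lies in the neighborhood in (A). Then

$$\Phi(M_j)+\langle\theta_j,M'-M_j\rangle\le\Phi(M')\le\Phi(M_i)+\langle\theta_i,M'-M_i\rangle+\tfrac L2|M'-M_i|^2,$$

which gives (2.1) with $C=2L$.

For $\Psi$ write $x=(x_0,u)$ with $u\in R^{k-1}$, and put

$$\psi(x,\theta)=(x_0+\langle\theta,u\rangle)^2+1+|\theta|^2 . \tag{2.3}$$

With $h=(1,\theta)$ we have $\int\psi\,d\xi=h^T(M(\xi)+I)h$. Its minimum over $\theta$ is $\rho(\xi)=1/\Psi(M(\xi))\ge1$. The minimizer $\theta(\xi)$ is given by $h=\rho(\xi)(M(\xi)+I)^{-1}e_1$. Thus $\nabla\Psi=-hh^T/\rho(\xi)^2$ and

$$g(x,\xi)=[\psi(x,\theta(\xi))-\rho(\xi)]/\rho(\xi)^2. \tag{2.4}$$

Put $\theta_j=\theta(\xi_j)$ and $\rho_j=\rho(\xi_j)$. Then $\psi(\cdot,\theta_j)\le\rho_j$ on $\mathcal X_j$. Integration with respect to $\xi_i$ gives (2.1) with $C=1$. Also

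$$g_i\le\psi(y_i,\theta_i)-\rho_i\le\psi(y_i,\theta_i)-\psi(y_i,\theta_j)+\rho_j-\rho_i .$$

By convexity, (2.2) holds with $\nu_i=\nabla_\theta\psi(y_i,\theta_i)$. □

The usual bound $\sum g_j^2<\infty$ comes from the case $j=i+1$. We shall use all pairs $i<j$.

**3. A packing bound for affine functions.** In this section $t\ge1$, $B$ is the closed unit ball of $R^t$, and $E^\circ$ is the polar of $E$. Constants $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $t$ unless stated otherwise.

The method adapts packing by Macbeath regions (Ewald, Larman and Rogers, 1970), including its hierarchical form (Abdelkader and Mount, 2018), to a convex function that grows with time. Adding a multiple of the position to the slope is a device of Minty (1962) and Dudley (1974). We use John's (1948) theorem: the ellipsoid $c+E$ of largest volume in a convex body $S\subset R^t$, with $E$ centered at 0, satisfies $S\subset c+tE$.

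DEFINITION 1. The *quadratic variation* of a sequence $\{\theta_j\}$ is the supremum of $\sum_r|\theta_{j_{r+1}}-\theta_{j_r}|^2$ over all increasing sequences of indices.

DEFINITION 2. A *cap of height $D$* is a pair $(H,\ell)$ of functions on $B$, with $H$ convex and continuous and $\ell$ affine, such that $\delta=H-\ell\ge0$ and $\min\delta\le D/2$. Its *section* is $S=\{\delta\le D\}$. We write $c+E$ for the John ellipsoid of $S$ and $\theta$ for the gradient of $\ell$.

For every cap,

$$a-b\in2t\,(1+2\delta(a)/D)\,E\qquad(a\in B,\ b\in S). \tag{3.1}$$

This is clear if $a\in S$. Otherwise choose $a_0$ with $\delta(a_0)\le D/2$. By convexity $a_0+D(a-a_0)/(2\delta(a))\in S$, and (3.1) follows from $S-S\subset2tE$.

DEFINITION 3. Two caps are *$(C,D)$-akin* if

$$c+E\subset c'+CE',\qquad c'+E'\subset c+CE,\qquad|\ell-\ell'|\le CD\ \text{ on }S\cup S'.$$

An affine function bounded in absolute value by $D$ on $c+E$ is bounded by $CD$ on $c+CE$, for $C\ge1$. The relation is therefore transitive up to a change of constant.

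Given a cap and $\mu,\lambda>0$, put

$$G_w(a)=H(a)+\tfrac\mu2|a|^2-\langle w,a\rangle,\qquad e(w)=\min_BG_w,$$

$$P=\theta+\mu\big(c+\tfrac12E\big)+\big(\tfrac D{8t}E^\circ\cap\lambda B\big),\qquad R=\{(w,z):w\in P,\ |z-e(w)|\le D\}.$$

If $\kappa_1\ge\dots\ge\kappa_t$ are the semiaxes of $E$, then, since $E$ and $E^\circ$ are coaxial,

$$\operatorname{vol}P\asymp\prod_{l=1}^t\big(\mu\kappa_l+\min(\lambda,D/\kappa_l)\big). \tag{3.2}$$

Write $w\in P$ as $\theta+\mu b+\eta$ according to the definition of $P$. By (3.1),

$$G_w(a)-G_w(b)=\delta(a)-\delta(b)+\tfrac\mu2|a-b|^2-\langle\eta,a-b\rangle\ge\tfrac12\delta(a)-\tfrac54D .$$

Consequently

$$G_w(b)\le e(w)+2D,\qquad\delta(a)\le2\,(G_w(a)-e(w))+3D\quad(a\in B). \tag{3.3}$$

LEMMA 2. *Let two caps of height $D$ satisfy $H\le H'$ and $\operatorname{vol}E\le C\operatorname{vol}E'$. If their regions $R,R'$, formed with the same $\mu,\lambda$, meet, then the caps are $(C',D)$-akin, where $C'$ depends only on $t$ and $C$.*

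PROOF. There is a $w\in P\cap P'$ with $|e(w)-e'(w)|\le2D$. Write $w=\theta'+\mu b'+\eta'$ as above. By (3.3),

$$e(w)\le G_w(b')\le G'_w(b')\le e(w)+4D .$$

Thus $H'(b')-H(b')\le4D$ and, by (3.3) again, $\delta(b')\le11D$. It follows that $(\ell'-\ell)(b')\le15D$.

On $S'$ we have $\ell'-\ell\ge H'-D-H\ge-D$. Since $b'+\frac12E'\subset S'\subset b'+(t+\frac12)E'$, these two bounds give $|\ell'-\ell|\lesssim D$ on $S'$. Hence $\delta\le H'-\ell\lesssim D$ on $S'$, and (3.1) gives $S'\subset c+O(1)E$. In particular $E'\subset O(1)E$. The volume condition now gives $E\subset C''E'$, with $C''$ depending only on $t$ and $C$, and the assertion follows. □

THEOREM 1. *Let $0<\varepsilon\le\frac12$. Let $\ell_1,\dots,\ell_N$ be affine functions on $R^t$ with $|\ell_j(0)|\le1$, whose gradients $\theta_j$ lie in $B$ and have quadratic variation at most 1. Suppose there are $a_j\in B$ with*

$$\ell_j(a_j)\ge\ell_i(a_j)+\varepsilon\qquad(i<j). \tag{3.4}$$

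*Then $N\le C(t,p)\,\varepsilon^{-p}$ for every $p>p_{t+1}$.*

PROOF. The indices are arranged in a tree according to the caps they define at increasing heights. A node whose children have nearly equal gradients has few children. Nodes whose children have distant gradients are few, because the quadratic variation is bounded.

(i) *The tree.* Put $H_j=\max_{i\le j}\ell_i$. Since $H_j(a_j)=\ell_j(a_j)$, the pair $(H_j,\ell_j)$ is a cap of every height. Let $C_0\ge1$ be the constant of Lemma 2 for $C=2^t$. Fix an integer $n\ge1$ and define

$$D_s=D_0K^s\quad(0\le s\le n),\qquad D_0=\varepsilon/(2C_0),\qquad D_n=4.$$

"Cap $(j,s)$" means $(H_j,\ell_j)$ with height $D_s$. Its section contains $a_j+\frac14D_s(B-a_j)$, so the semiaxes of its ellipsoid $E(j,s)$ lie in $[D_0/4t,1]$.

Round all semiaxes down to powers of 2. There is a set $J_0$ of indices, with

$$N\le(C\log(1/\varepsilon))^{t(n+1)}|J_0|,$$

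on which the rounded semiaxes $\kappa_{1s}\ge\dots\ge\kappa_{ts}$ depend only on $s$. The sections increase with $s$, and (3.1) gives $E(j,s)\subset CK\,E(j,s-1)$. Therefore

$$\kappa_{l,s-1}\lesssim\kappa_{ls}\lesssim K\kappa_{l,s-1}. \tag{3.5}$$

Call $i$ and $j$ *close at level $s$* if caps $(i,s)$ and $(j,s)$ are $(C_0,D_s)$-akin. By (3.4), distinct indices are not close at level 0. For $s\ge1$ let $J_s$ be a maximal subset of $J_{s-1}$ with no two members close at level $s$. Give each $j\in J_{s-1}$ a *parent* in $J_s$ close to it at level $s$. At level $n$ all sections equal $B$ and all indices are close, so $|J_n|=1$ and $\kappa_{ln}=1$.

The *spread* of a node $i\in J_s$, $s\ge1$, is the largest $|\theta_j-\theta_i|$ over its children $j$.

(ii) *Packing near one cap.* Put

$$V_s(\mu,\lambda)=\prod_l\big(\mu\kappa_{ls}+\min(\lambda,D_s/\kappa_{ls})\big).$$

Let $s'\in\{s-1,s\}$, $i\in J_0$ and $I\subset J_{s'}$. Suppose that for each $j\in I$, cap $(j,s)$ is $(O(1),D_s)$-akin to cap $(i,s)$ and $|\theta_j-\theta_i|\le\lambda$. We claim that for every $\mu>0$

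$$|I|\lesssim\frac{D_sV_s(\mu,\lambda)}{D_{s'}V_{s'}(\mu,\lambda)}. \tag{3.6}$$

Form $P_j,R_j,e_j$ from cap $(j,s')$. By Lemma 2 the $R_j$, $j\in I$, are disjoint. By (3.2) each has volume of the order of the denominator.

Let $c+E$ be the ellipsoid of cap $(i,s)$. A dilate $T=c+CE$ contains the sections of all caps $(j,s)$, $j\in I$. Moreover $|\ell_j-\ell_i|\lesssim D_s$ on $T$, so that $\theta_j-\theta_i\in CD_sE^\circ$. Also $D_{s'}E(j,s')^\circ\subset CD_sE^\circ$ by (i). Every $P_j$ thus lies in

$$\theta_i+\mu T+C(D_sE^\circ\cap\lambda B),$$

a set of volume $O(V_s(\mu,\lambda))$.

For $w=\theta_j+\mu b+\eta\in P_j$ put $Q_j(a)=\ell_j(a)+\frac\mu2|a|^2-\langle w,a\rangle$, and define $Q_i$ likewise. We have $b\in T$, and $Q_j(a)-Q_j(b)\ge-\langle\eta,a-b\rangle\ge-CD_s$ on $T$. By (3.3),

$$e_j(w)=Q_j(b)+O(D_s)=\min_TQ_j+O(D_s)=\min_TQ_i+O(D_s).$$

So all the $R_j$ lie within vertical distance $O(D_s)$ of the graph of one function of $w$. Comparison of volumes proves (3.6).

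(iii) *Nodes of large spread.* We claim that

$$\#\{i\in J_s:\ i\text{ has spread}>\lambda\}\lesssim\lambda^{t-2}/V_s(\lambda,\lambda). \tag{3.7}$$

Split $1,\dots,N$ from left to right into maximal intervals on which the gradients have diameter at most $\lambda$. Each interval but the last contains an index whose gradient is farther than $\lambda$ from the first gradient of the next interval. By the variation bound there are at most $\lambda^{-2}$ such intervals.

Let $i$ have a child $j$ with $|\theta_i-\theta_j|>\lambda$. Denote these two indices by $i^-<i^+$, and let $\tau$ be the end of the interval containing $i^-$. Then $i^-\le\tau<i^+$, so $\tau$ has at most $\lambda^{-2}$ possible values.

On the section of cap $(i^+,s)$,

$$0\le H_\tau-\ell_{i^-}\le H_{i^+}-\ell_{i^-}\le(1+C_0)D_s .$$

Thus $(H_\tau,\ell_{i^-})$ is a cap of height $D^*=2(1+C_0)D_s$. Its section contains that of cap $(i^+,s)$ and is contained in $\{H_{i^-}-\ell_{i^-}\le D^*\}$. By (3.1), this cap is $(O(1),D_s)$-akin to cap $(i,s)$. Let $P_i^*$ be its set $P$, formed with $\mu=\lambda$. Then

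$$P_i^*\subset\theta_\tau+3\lambda B,\qquad\operatorname{vol}P_i^*\asymp V_s(\lambda,\lambda).$$

Fix $\tau$. The corresponding caps have the same $H$, hence the same function $e$. If several sets $P_i^*$ share a point, their regions $R$ meet. By Lemma 2 and transitivity, the caps $(i,s)$ concerned are $(O(1),D_s)$-akin. By (3.6), applied with $s'=s$ and with 2 in place of $\lambda$, there are $O(1)$ of them. Each $\tau$ therefore accounts for $O(\lambda^t/V_s(\lambda,\lambda))$ nodes, which proves (3.7).

(iv) *Passing between levels.* For a node in $J_s$, $s\ge1$, count the $l$ for which its spread exceeds $D_{s-1}/\kappa_{l,s-1}$. These thresholds are nondecreasing in $l$. The ancestors of an index in $J_0$ give a sequence of counts $(u_1,\dots,u_n)$. Keep only the indices with the most frequent sequence, and let $N_s$ be the number of their ancestors in $J_s$. Then $N_0\ge(t+1)^{-n}|J_0|$.

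Define

$$A_u(s)=N_sD_s\,\kappa_{1s}\cdots\kappa_{us}\quad(0\le u\le t),\qquad A'_u(s)=A_u(s)D_s/\kappa_{us}^2\quad(1\le u\le t).$$

We show that

$$A_u(s-1)\lesssim A_u(s),\qquad A'_u(s-1)\lesssim A'_u(s)\qquad\text{if }u\ge u_s. \tag{3.8}$$

Put $\lambda=D_{s-1}/\kappa_{u+1,s-1}$ if $u<t$, and $\lambda=\max(2,D_{s-1}/\kappa_{t,s-1})$ if $u=t$. The retained nodes of level $s$ have spread at most $\lambda$, so (3.6) applies to their children. Set $\kappa_{0s}=1$. Whenever $\mu\le\lambda/\kappa_{us}$, the factors with $l>u$ are at most $2\lambda$ in $V_s$ and at least $\lambda$ in $V_{s-1}$.

First take $\mu=\lambda/\kappa_{us}$. For $l\le u$ the $l$th factor of $V_s$ is at most $2\mu\kappa_{ls}$. Hence

$$N_{s-1}\lesssim N_sK\prod_{l\le u}\kappa_{ls}/\kappa_{l,s-1},$$

which is the first inequality in (3.8).

Next, for $u\ge1$, take $\mu=\min(\lambda,D_s/\kappa_{us})/\kappa_{us}$. The factors with $l<u$ are bounded as before. The $u$th factor is at most $2D_s/\kappa_{us}$ in $V_s$ and at least $D_{s-1}/\kappa_{u,s-1}$ in $V_{s-1}$. This gives the second inequality.

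The case $u=t$ and (3.5) show that always $N_{s-1}\lesssim K^{t+1}N_s$. By (3.5), both inequalities in (3.8) then hold for every $u$ with an extra factor $K^{t+1}$.

(v) *The recursion.* Write $X\preceq Y$ for

$$X\le C(t,n)(\log(1/\varepsilon))^{C(t,n)}K^{C(t)}Y.$$

For $1\le L\le t$ let $s_L$ be the first $s$ with $u_s\ge L$, or $n$ if there is none. Put $s_0=0$, $s_{t+1}=n$ and $x_L=1/\kappa_{L,s_L}$.

For $s_u<s<s_{u+1}$ we have $u_s\le u$. In passing from level $s_u$ to level $s_{u+1}$, the extra factor is thus needed at most once, and

$$A_u(s_u)\preceq A_u(s_{u+1}),\qquad A'_u(s_u)\preceq A'_u(s_{u+1}). \tag{3.9}$$

Since $N\varepsilon\preceq A_0(0)$, $A_{L-1}(s_L)=x_LA_L(s_L)$ and $A_t(n)=4$, it follows that

$$N\varepsilon\preceq x_1\cdots x_L\,A_L(s_L),\qquad N\varepsilon\preceq x_1\cdots x_t . \tag{3.10}$$

Let $s=s_L$ and suppose $u_s\ge L$. Apply (3.7) with $\lambda=D_{s-1}/\kappa_{L,s-1}$. By (3.5), $\lambda\lesssim D_s/\kappa_{Ls}\lesssim K\lambda$. Up to constants, the $l$th factor of $V_s(\lambda,\lambda)$ is at least

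- $\lambda$ for $l\ge L$,
- $\lambda\kappa_{Ls}/\kappa_{L-1,s}$ for $l=L-1$,
- $\lambda\kappa_{ls}$ for $l\le L-2$.

Therefore

$$N_s\preceq\frac{\kappa_{1s}^2}{D_s^2}\quad(L=1),\qquad N_s\preceq\frac{\kappa_{L-1,s}\,\kappa_{Ls}}{D_s^2\,\kappa_{1s}\cdots\kappa_{L-2,s}}\quad(L\ge2). \tag{3.11}$$

In the remaining case $s=n$, and (3.11) is trivial.

Recall that $\varepsilon\lesssim D_s$ for every $s$. For $L=1$, (3.11) gives

$$N\varepsilon\preceq A_0(s_1)\preceq1/(\varepsilon x_1^2).$$

For $L\ge2$ it says that $A'_{L-1}(s_L)\preceq1/x_L$. With (3.9) this gives $\varepsilon x_{L-1}^2A_{L-1}(s_{L-1})\preceq1/x_L$. By (3.10),

$$N\varepsilon^2x_{L-1}x_L\preceq x_1\cdots x_{L-2}.$$

In terms of $Y_L=x_1\cdots x_L/(N\varepsilon^2)$ we have proved

$$Y_1\preceq Y_0^{3/2},\qquad Y_L\preceq Y_{L-2}^2\quad(2\le L\le t),\qquad1/\varepsilon\preceq Y_t .$$

By (1.1), $1/\varepsilon\preceq Y_0^{b_{t+1}}$, that is, $N\preceq\varepsilon^{-p_{t+1}}$. The power of $K=(8C_0/\varepsilon)^{1/n}$ hidden here does not depend on $n$. Taking $n$ large completes the proof. □

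**4. Convergence proofs.** Let $N(\varepsilon)$ be the number of iterations of Algorithm 1 with $g_j\ge\varepsilon$.

THEOREM 2. *Assume* (A) *and let $m=\dim\mathfrak M\ge1$, or let $\Phi=\Psi$ and $m=k-1\ge1$. For every $p>p_m$ there is a $C$, independent of the choices in Step 2, such that*

$$N(\varepsilon)\le C\varepsilon^{-p}\qquad(0<\varepsilon\le\tfrac12). \tag{4.1}$$

*If $\sum r_j^p=\infty$ for some $p>p_m$, then $\Phi(M_j)$ decreases to $\Phi^*$.*

PROOF. We use Lemma 1 and consider the indices with $g_i\ge\varepsilon$. If $|\nu_i|_\infty\le\gamma\varepsilon$, where $\gamma>0$ is a small constant, (2.2) gives $\rho_{i+1}-\rho_i\ge\varepsilon/2$. There are $O(1/\varepsilon)$ such indices.

Classify the others by the power of two $\sigma$ with $\sigma\le|\nu_i|_\infty<2\sigma$, and by the position and sign of a coordinate of $\nu_i$ of largest absolute value. There are $O(\log(1/\varepsilon))$ classes. Fix one, and suppose without loss of generality that the coordinate is the last one and is positive. Then $\nu_i=|\nu_i|_\infty(a_i,1)$ with $a_i\in[-1,1]^{m-1}$. Put

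$$\ell_i(a)=\sigma\langle(a,1),\theta_i\rangle-\rho_i .$$

Multiply (2.2) by $\sigma/|\nu_i|_\infty\in(\frac12,1]$ and use $\rho_j\ge\rho_i$. For $i<j$ in the class we obtain

$$\ell_i(a_i)\ge\ell_j(a_i)+\varepsilon/2 .$$

If $m=1$, the $\ell_i$ are bounded numbers and the class has $O(1/\varepsilon)$ members. If $m\ge2$, the coefficients of the $\ell_i$ are bounded, and by (2.1) so is the quadratic variation of their gradients. Reverse the order of any finite part of the class, and rescale $a$ and the functions by constants. Theorem 1 then applies with $t=m-1$. Since $p>p_m$ is arbitrary, the logarithmic number of classes is absorbed, and (4.1) follows.

The $g_j$ are bounded, so (4.1) with an exponent between $p_m$ and $p$ gives $\sum g_j^p<\infty$. If $\Phi(M_j)-\Phi^*\ge a>0$ for all $j$, then $r_j\le g_j/a$ and $\sum r_j^p<\infty$. □

For example, for $\Psi$ with three parameters the fractions $r_j=(j+1)^{-a}$ guarantee convergence for every $0\le a<\frac34$. Wu's condition requires $a\le\frac12$.

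**5. Nonconvergent design sequences.** We first construct a long dual sequence and then realize it by designs. Implied constants now depend only on $m$. The vectors lie over a lattice on a paraboloid, as is customary in convex approximation. What matters is the unequal scaling of the axes and the order of enumeration. For even $m$ the order resembles the recursive space-time orders of Frigo and Strumpen (2005).

LEMMA 3. *Let $m\ge1$, let $n\ge2$ be a power of 2, and put $\Lambda=n^{2b_m}$. There are $N=\Lambda^{p_m}$ pairs $\theta_i\in R^m$, $\nu_i\in[0,1]^m$ such that $|\theta_i|\lesssim\Lambda$, the quadratic variation of $\{\theta_i\}$ is $O(\Lambda^2\log n)$, and*

$$\langle\nu_i,\theta_i-\theta_j\rangle\ge1\qquad(i<j). \tag{5.1}$$

PROOF. Write $t=m-1$ as $2q$ or $2q+1$. Put $n_i=n^{2^{i-1}}$, $W=n_{q+1}$ and $w_l=n_{\lceil l/2\rceil}$. Then $\Lambda=W^2$ for even $t$ and $\Lambda=W^3$ for odd $t$. For integers $0\le v_l<w_l$ $(1\le l\le t)$ and $0\le h<\Lambda$ define

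$$\theta(v,h)=(2w_1v_1,\dots,2w_tv_t,\,-h-|v|^2),\qquad\nu(v,h)=(v_1/w_1,\dots,v_t/w_t,\,1).$$

Since $n_1^2\cdots n_{i-1}^2=n_i^2/n^2$, there are $\Lambda^2/n^2=\Lambda^{p_m}$ pairs. Clearly $|\theta(v,h)|\lesssim\Lambda$, and

$$\langle\nu(v,h),\theta(v,h)-\theta(v',h')\rangle=h'-h+|v-v'|^2. \tag{5.2}$$

(i) *The order.* The Morton order sorts pairs of nonnegative integers by their interleaved binary digits. It extends the coordinatewise order, and dyadic squares are intervals in it.

Sort the $(v,h)$ first by an *outer key*. For even $t$ this is $h$. For odd $t$ it is $(h+v_t,\,h-v_t+W)$ in Morton order. Break ties by the Morton order of $(v_{2q-1},v_{2q})$, then of $(v_{2q-3},v_{2q-2})$, and so on.

Let $(v,h)$ precede $(v',h')$. If the outer keys agree, then $h=h'$ and $v\ne v'$. If they differ and $t$ is even, then $h'>h$. If they differ and $t$ is odd, one of $h\pm v_t$ increases, so $h'-h+|v_t-v'_t|\ge1$. In each case (5.2) gives (5.1).

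(ii) *The variation.* Subdivide the outer key dyadically, and then each pair of coordinates in turn. This produces $O(\log n)$ nested partitions of the sequence into intervals, each block splitting into at most four. In any subsequence, assign each two consecutive terms to the smallest block containing both. A block receives at most three such pairs. It suffices, then, to show that in each partition the squared $\theta$-diameters sum to $O(\Lambda^2)$.

A block in which $(v_{2i-1},v_{2i})$ ranges over a square of side $w\le n_i$ has $w^2n_i^2/n^2$ members. Its diameter is $O(wn_i)$, because the earlier coordinates contribute $O(n_{i-1}^2)=O(n_i)$. The sum is $O(n^2N)=O(\Lambda^2)$.

Now let the outer key range over a dyadic interval or square of side $w\le2\Lambda$. The coordinates $v_1,\dots,v_{2q}$ contribute $O(W)$ to the diameter, and we have the following bounds.

| Case | Number of blocks | Diameter |
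|---|---|---|
| $t$ even | $O(\Lambda/w)$ | $O(W+w)$ |
| $t$ odd, $w\le W$ | $O(\Lambda W/w^2)$ | $O(wW)$ |
| $t$ odd, $w\ge W$ | $O(\Lambda/w)$ | $O(W^2+w)$ |

In each case the sum is $O(\Lambda^2)$. □

THEOREM 3. *Let $k\ge2$, let $\Phi$ be $\Psi$ or the $D$-criterion, and let $\mathcal X$ be a sufficiently large ball centered at 0 in $R^k$. There is a run of Algorithm 1 for which $\lim\Phi(M_j)>\Phi^*$, although $\sum r_j^p=\infty$ for every $0<p<p_{k-1}$.*

PROOF. Put $m=k-1$ and $x=(x_0,u)$. For $\Psi$ define $\psi$ by (2.3). For the $D$-criterion put

$$\psi(x,\theta)=x_0^2+|u-x_0\theta|^2=|U_\theta x|^2,$$

where $U_\theta$ is triangular with unit diagonal.

(i) *Points and designs.* Let $|\theta|\le1$, $\rho\in[m+2,m+4]$ and $\nu\in[0,1]^m$. There is a point $x$ of bounded norm such that, for a constant $C_1$ and all $\Delta\in R^m$,

$$\psi(x,\theta)=\rho,\qquad\psi(x,\theta+\Delta)\le\rho+\langle\nu,\Delta\rangle+C_1|\Delta|^2. \tag{5.3}$$

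For $\Psi$ take $w=(\rho-1-|\theta|^2)^{1/2}\ge1$, $u=(\nu-2\theta)/(2w)$ and $x_0=w-\langle\theta,u\rangle$. For the $D$-criterion solve $x_0^2+|v|^2=\rho$, $-2x_0v=\nu$, which is possible since $|\nu|\le\rho$, and take $u=v+x_0\theta$.

There is also a finitely supported design $\zeta$ whose support points have bounded norm and satisfy (5.3) with $\nu=0$, and for which

$$g(\cdot,\zeta)=\omega\,(\psi(\cdot,\theta)-\rho),\qquad\omega\asymp1. \tag{5.4}$$

For $\Psi$ put all mass at the point just constructed with $\nu=0$. By (2.4), $\omega=\rho^{-2}$, and the criterion value is $1/\rho$. For the $D$-criterion put equal masses at the points $\sqrt\rho\,U_\theta^{-1}e_l$, $1\le l\le k$. Then $\omega=k/\rho$, and the value is $-k\log(\rho/k)$.

Let $\mathcal X$ be a ball containing all these points, with radius $R_0>\sqrt{m+3}$.

(ii) *The dual sequence.* For $s=1,2,\dots$ take the sequence of Lemma 3 with $n=2^s$ and $\Lambda=\Lambda_s$, and multiply its vectors $\theta$ by $\gamma/(s^2\Lambda_s)$. Join these stages into one sequence $(\theta_i,\nu_i)$, $i\ge1$. Let $s(i)$ be the stage of $i$ and $\varepsilon_i$ its multiplier. Then $|\theta_i|\lesssim\gamma/s(i)^2$.

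Let $Q_i$ be the quadratic variation of $\theta_1,\dots,\theta_i$. A subsequence leaves each stage at most once, so $Q_i\lesssim\gamma^2\sum s^{-3}\lesssim\gamma^2$. Also $Q_j-Q_i\ge|\theta_j-\theta_i|^2$ for $i<j$. Put

$$\rho_i=m+2+C_1Q_i+C_2\gamma\sum_{s<s(i)}s^{-2}.$$

If $C_2$ is large enough, then for all $i<j$

$$\begin{aligned}\rho_i+C_1|\theta_j-\theta_i|^2&\le\rho_j,\\ \rho_i+\varepsilon_i+\langle\nu_i,\theta_j-\theta_i\rangle+C_1|\theta_j-\theta_i|^2&\le\rho_j .\end{aligned} \tag{5.5}$$

Within a stage the second inequality follows from (5.1). Across stages it follows from $\varepsilon_i+\langle\nu_i,\theta_j-\theta_i\rangle\lesssim\gamma/s(i)^2$. Now fix $\gamma>0$ so small that $|\theta_i|\le1$, $\varepsilon_i\le1$ and $\rho_i\le m+3$ for all $i$.

Let $\zeta_i$ be the design in (i) for $(\theta_i,\rho_i)$, and let $x^{(i)}$ be the point for $(\theta_i,\rho_i+\varepsilon_i,\nu_i)$. By (5.3)–(5.5), $g(\cdot,\zeta_j)\le0$ at all $x^{(i)}$ with $i<j$ and on the supports of all $\zeta_i$ with $i\le j$. On the other hand, $g(x^{(j)},\zeta_j)\asymp\varepsilon_j$.

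(iii) *The run.* Two designs optimal on the same set have the same function $g$. For the $D$-criterion this follows from strict convexity, and for $\Psi$ from (2.4) and the proof of (2.1).

Start with $\mathcal X_0=\operatorname{supp}\zeta_1$. Suppose the current design has the same function $g$ and criterion value as $\zeta_i$. Choose $x^{(i)}$ in Step 2. Then, as long as some support point of $\zeta_{i+1}$ has a positive $g$-value, choose such a point. This ends after at most $k$ iterations.

The resulting design is optimal on the union of the current set and $\operatorname{supp}\zeta_{i+1}$. By (ii), so is $\zeta_{i+1}$. The two designs therefore have the same function $g$ and criterion value, and the construction continues.

Since $\rho_i\le m+3$, the criterion never falls below $1/(m+3)$ for $\Psi$, or below $-k\log((m+3)/k)$ for the $D$-criterion. The design at $R_0e_1$, respectively the uniform design on $R_0e_1,\dots,R_0e_k$, does strictly better. Hence $\lim\Phi(M_j)>\Phi^*$.

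Finally, $\bar g$ is bounded along the run, so the iteration that chooses $x^{(i)}$ has quality at least a constant times $\varepsilon_i$. For $0<p<p_m$,

$$\sum_jr_j^p\ \ge\ \text{const}\cdot\sum_s s^{-2p}\Lambda_s^{\,p_m-p}=\infty.\qquad\square$$

COROLLARY 1. *For Algorithm 1 and Bayesian $c$-optimality with $k\ge2$ parameters, the condition $\sum r_j^p=\infty$ guarantees convergence on every compact region if $p>p_{k-1}$, and does not if $p<p_{k-1}$. For $D$-optimality it does if $p>p_{k(k+1)/2}$, and does not if $p<p_{k-1}$.*

REMARKS. 1. Under (A), complete reweighting improves Wu's exponent in every finite dimension. For Bayesian $c$-optimality the gain $2-p_{k-1}$ is exactly halved by each two additional parameters.

2. The boundary case $p=p_{k-1}$ and the exact exponent for $D$-optimality are not decided here.

3. As in Wu's theorem, $\{r_j\}$ is not required to be monotone. The support points of the $\zeta_i$ may enter with very small quality, so a smaller exponent might suffice for nonincreasing $\{r_j\}$.

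## REFERENCES

[1] Abdelkader, A. and Mount, D. M. (2018). Economical Delone sets for approximating convex bodies. *Proc. 16th Scandinavian Symp. and Workshops on Algorithm Theory.*

[2] Bădoiu, M., Har-Peled, S. and Indyk, P. (2002). Approximate clustering via core-sets. *Proc. 34th ACM Symp. Theory of Computing* 250–257.

[3] Dereventsov, A. V. and Temlyakov, V. N. (2020). Biorthogonal greedy algorithms in convex optimization. arXiv:2001.05530.

[4] Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.

[5] Ewald, G., Larman, D. G. and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** 1–20.

[6] Frigo, M. and Strumpen, V. (2005). Cache oblivious stencil computations. *Proc. 19th Internat. Conf. Supercomputing* 361–366.

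[7] Holloway, C. A. (1974). An extension of the Frank and Wolfe method of feasible directions. *Math. Programming* **6** 14–27.

[8] John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant* 187–204. Interscience, New York.

[9] Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Ann. Statist.* **2** 849–879.

[10] Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

[11] Temlyakov, V. N. (2000). Weak greedy algorithms. *Adv. Comput. Math.* **12** 213–227.

[12] Tsochantaridis, I., Joachims, T., Hofmann, T. and Altun, Y. (2005). Large margin methods for structured and interdependent output variables. *J. Mach. Learn. Res.* **6** 1453–1484.

[13] Wu, C. F. (1978). Some algorithmic aspects of the theory of optimal designs. *Ann. Statist.* **6** 1286–1301.

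[14] Yang, M., Biedermann, S. and Tang, E. (2013). On optimal designs for nonlinear models: a general and efficient algorithm. *J. Amer. Statist. Assoc.* **108** 1411–1420.
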